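\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\Pall}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\intr}{int}

\title{Misspecification Is Free to Second Order\\ in Universal Batch Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study batch learning with log-loss when the data are i.i.d.\ from a distribution that need not lie in the hypothesis class $\Theta$. Vituri and Feder bounded the min-max regret by the conditional capacity of a neighborhood of $\Theta$ plus $o(1)$, provided that the class $\Phi$ of possible sources has vanishing conditional capacity. For smooth compact $d$-parameter classes on any alphabet, we remove the assumption on $\Phi$ and determine the regret to second order. It equals $d/(2N)-\Lambda(\Theta)/N^2+o(N^{-2})$, where $\Lambda(\Theta)$ is the lowest Dirichlet eigenvalue of an explicit elliptic operator. This holds for every $\Phi$, from $\Theta$ itself up to the set of all i.i.d.\ sources, so misspecification costs only $o(N^{-2})$. For arbitrary i.i.d.\ classes we prove neighborhood bounds with far smaller remainders, and we show that without regularity misspecification can change the leading constant. The method extends to online and supervised learning.
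\end{abstract}

\section{Introduction}

A batch learner sees $N-1$ samples and assigns a probability to the next one. Its regret is its expected log-loss minus that of the best member of a class $\Theta$. Suppose that the source is only known to belong to a larger class $\Phi$. It is then natural to compare the min-max regret $R_N^*(\Theta,\Phi)$ with its well-specified value, the conditional capacity $C_{c,N}(\Theta)$ of Fogel and Feder \cite{FF18}.

Vituri and Feder \cite{VF24} expressed $R_N^*(\Theta,\Phi)$ as a penalized conditional capacity. Their Theorem 2 states that if $\tau_N=C_{c,N}(\Phi)\to0$ and $\epsilon_N\gg\tau_N$, then
\begin{equation}\label{eq:VF}
C_{c,N}(\Theta)\le R_N^*(\Theta,\Phi)\le C_{c,N}(\Theta_{\epsilon_N})+o(1),
\end{equation}
where $\Theta_\epsilon$ consists of the sources within divergence $\epsilon$ of $\Theta$. Their numerical results suggest that $\Theta$ alone governs the regret, a theme developed further in \cite{VF26}. The bound \eqref{eq:VF} cannot establish this, because $R_N^*(\Theta,\Phi)\le\tau_N$ is itself $o(1)$. Its hypothesis also excludes the class of all i.i.d.\ sources on an infinite alphabet.

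Sharper results are known in several special cases. Braess and Sauer \cite{BS04} found the leading term for the full multinomial class. Mourtada and Ga\"iffas \cite{MG22} proved distribution-free bounds of order $d/N$ for particular families, including multinomial and Gaussian models. For a fixed misspecified source with a unique, interior and nondegenerate best hypothesis, Bayes mixtures have regret $d/(2N)+o(1/N)$ under moment conditions \cite{Shi00,Wat09}; this statement is not uniform in the source. In the well-specified case, the $N^{-2}$ term for a fixed prior was computed by Hartigan \cite{Har98} and Aslan \cite{Asl06}, and second-order minimax priors were studied in \cite{Asl06,Kom12}. In the online problem, Feder and Polyanskiy \cite{FP21} showed that allowing all i.i.d.\ sources adds only $o(1)$ to the cumulative regret of the Gaussian location model. The standard conversion of an online bound into a batch bound loses a factor $\log N$; see \cite{GK11} for the related open problem.

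Our main result, Theorem~\ref{thm:main}, is that for every regular $d$-parameter class $\Theta$ and every class $\Phi\supseteq\Theta$ of i.i.d.\ sources,
\[
R_N^*(\Theta,\Phi)=\frac d{2N}-\frac{\Lambda(\Theta)}{N^2}+o(N^{-2})=C_{c,N}(\Theta)+o(N^{-2}).
\]
Compared with \eqref{eq:VF}, the capacity assumption and the enlargement of $\Theta$ both disappear, and the remainder drops from $o(1)$ to $o(N^{-2})$. The source may have no density, no moments, or many best hypotheses. To our knowledge, even the first-order term was not known in this generality. We also sharpen \eqref{eq:VF} for i.i.d.\ classes with no smoothness (Theorem~\ref{thm:general}), and extend the online asymptotics of \cite{FP21} to all regular classes (Theorem~\ref{thm:online}).

Our learner fits the model and tests a list of moments. If one of them is wrong, it tilts the fitted density in that direction and beats every hypothesis. Otherwise it uses a Bayes mixture. Several ingredients come from earlier work. Tilting a family to profit from a mismatch is an idea of Takeuchi and Barron \cite{TB24} in the online problem. The need to guard against heavy tails was identified in \cite{FP21}. Expanding the batch risk as a difference of two cumulative risks follows \cite{Asl06}. Dirichlet eigenvalues entered second-order minimax estimation through the work of Levit \cite{Lev80} and Bickel \cite{Bic81}.

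Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:analysis} proves the expansion and the general bounds. Section~\ref{sec:examples} gives examples, Section~\ref{sec:ext} treats online and supervised learning, and Section~\ref{sec:concl} lists what remains open.

\section{Problem Statement}\label{sec:problem}

\subsection{Learning under misspecification}

Let $(\mathcal Y,\mu)$ be a $\sigma$-finite measure space, and let $\Pall$ be the set of all probability distributions on $\mathcal Y$. The hypotheses $P_\theta$, $\theta\in\Theta$, have $\mu$-densities $p_\theta$, and we identify $\theta$ with $P_\theta$. The samples $Y_1,\dots,Y_N$ are i.i.d.\ from some $P\in\Phi$, where $\Theta\subseteq\Phi\subseteq\Pall$. A learner is a jointly measurable conditional density $Q(y|y^{N-1})$. With natural logarithms, put
\[
R_N(P,\theta,Q)=E_P\log\frac{p_\theta(Y_N)}{Q(Y_N|Y^{N-1})},\qquad
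R_N^*(\Theta,\Phi)=\inf_Q\sup_{P\in\Phi}\sup_{\theta\in\Theta}R_N(P,\theta,Q).
\]
An expectation whose positive part is infinite is read as $+\infty$.

\subsection{Basic definitions}

For a class $\Phi$ of densities, let
\[
C_{c,N}(\Phi)=R_N^*(\Phi,\Phi)=\inf_Q\sup_{P\in\Phi}E_P\,D\big(P\,\|\,Q(\cdot|Y^{N-1})\big).
\]
This is the operational form of the conditional capacity $\sup_\pi I(Y_N;\Phi|Y^{N-1})$ of \cite{FF18}, and the only form we use. It is nonincreasing in $N$. As in \cite{VF24}, let
\[
D(P\|\Theta)=\inf_{\theta\in\Theta}D(P\|P_\theta),\qquad \Theta_\epsilon=\{P\in\Phi:D(P\|\Theta)<\epsilon\}.
\]

We call $\Theta$ \emph{regular} if it is the closure of a bounded connected Lipschitz domain $\Omega\subset\mathbb R^d$, and the family extends to an open convex set $U\supset\Theta$ on which the following hold.
\begin{itemize}
\item[(A1)] For every $y$, $p_\theta(y)>0$ and $\ell_\theta(y)=\log p_\theta(y)$ is $C^\infty$ in $\theta$.
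\item[(A2)] The map $\theta\mapsto P_\theta$ is injective, and the Fisher information $I(\theta)$ is positive definite.
\item[(A3)] For every compact $K\subset U$, multi-index $\alpha\ne0$ and integer $k\ge0$,
\[
\int\sup_{\theta\in K}|\partial^\alpha\ell_\theta|^k\,\sup_{\theta\in K}p_\theta\,d\mu<\infty .
\]
\end{itemize}
These conditions concern only the hypotheses. They hold for minimal exponential families on the interior of the natural parameter space, and for the Cauchy and Student location-scale families. On a finite alphabet (A3) follows from (A1). Condition (A3) justifies all differentiations under the integral sign below.

Subscripts on $\ell$ denote derivatives in $\theta$, and $\lambda$ denotes their joint cumulants under $P_\theta$, with commas separating the arguments. For example, $\lambda_{ijk}=E_\theta\ell_{ijk}$ and $\lambda_{ij,k}=\mathrm{Cov}_\theta(\ell_{ij},\ell_k)$. At a given $\theta$, take linear coordinates in which $I(\theta)$ is the identity. Summing over repeated indices, put $v_i=\lambda_{ijj}+\lambda_{ij,j}$ and
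\begin{equation}\label{eq:W}
\begin{aligned}
W(\theta)={}&\tfrac d4+\tfrac12\lambda_{iijj}+\lambda_{ijj,i}+\tfrac12\lambda_{ij,i,j}+\tfrac34\lambda_{ij,ij}+\tfrac12v_iv_i\\
&+\tfrac16\lambda_{ijk}\lambda_{i,j,k}+\tfrac7{12}\lambda_{ijk}\lambda_{ijk}+\tfrac32\lambda_{ijk}\lambda_{ij,k}+\tfrac12\lambda_{ij,k}\lambda_{ik,j}.
\end{aligned}
\end{equation}
In the original coordinates each repeated pair is contracted with $I^{-1}$, so $W$ is smooth. It corresponds to the prior-free part of the expansion in \cite[Theorem 1]{Asl06}, and we derive it below. Finally, let
\[
\cE(u)=\int\big(2\,\nabla u^\top I^{-1}\nabla u-Wu^2\big)\,d\theta,\qquad
\Lambda(\Theta)=\inf\Big\{\cE(u):u\in C_c^\infty(\Omega),\ \int u^2=1\Big\}.
\]
Thus $\Lambda(\Theta)$ is the lowest Dirichlet eigenvalue of $u\mapsto-2\dv(I^{-1}\nabla u)-Wu$ on $\Omega$.

\section{Misspecified Batch Learning Analysis}\label{sec:analysis}

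\subsection{Second-Order Min-Max Regret Derivation}

In this subsection $\Theta$ is regular and $N$ is large. Fix a compact convex set $K\subset U$ with $\Theta\subset\intr K$, and set
\[
\gamma=N^{-1/8},\qquad L=N^\eta .
\]
Constants $c,C>0$ may depend on the family, on $\Theta,K,\eta$, and on the prior introduced below. They never depend on $N$, on the source, or on the parameter value. A quantity is \emph{negligible} if it is $O(N^{-k})$ for every $k$, with the same uniformity. We write $O^*(x)$ for a quantity bounded by $CL^\kappa x$, where $\kappa$ is an absolute exponent. Only finitely many such exponents occur, and none depends on $\eta$. We fix $\eta\in(0,1/40)$ so small that $L^\kappa\gamma\to0$ for all of them.

We first remove the effect of outliers. Let
\[
\bar p=\sup_{\theta\in K}p_\theta,\qquad M=\max_{1\le|\alpha|\le7}\sup_{\theta\in K}|\partial^\alpha\ell_\theta|,\qquad B=\{y:M(y)\le L\},
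\]
and for $\theta\in K$ define
\[
\tilde p_\theta=p_\theta\mathbf 1_B+\bar p\,\mathbf 1_{B^c},\qquad f_\theta=\log\tilde p_\theta .
\]
By (A3) and Markov's inequality, $\int_{B^c}M^k\bar p\,d\mu$ is negligible for every $k\ge0$. In particular, $\zeta=\int_{B^c}\bar p\,d\mu$ is negligible. Moreover,
\[
\tilde p_\theta\ge p_\theta,\qquad \int\tilde p_\theta\,d\mu\le1+\zeta,\qquad
|\partial^\alpha f_\theta|=\mathbf 1_B|\partial^\alpha\ell_\theta|\le L\quad(1\le|\alpha|\le7).
\]

Let $\cH$ be the set of test functions
\[
h=\pm\prod_{s=1}^j\frac{\partial^{\alpha_s}f_\vartheta}{L},\qquad 1\le j\le3,\quad1\le|\alpha_s|\le6,\quad\vartheta\in K.
\]
They are bounded by $1$ and are $3\sqrt d$-Lipschitz in $\vartheta$. Let $\cH_N$ be the subset in which $\vartheta$ ranges over a $1/N$-net of $K$, and let $\Theta_N\subset\Theta$ be a $1/N$-net of $\Theta$. Both can be chosen of size $O(N^d)$. For $m\in\{N-1,N\}$, write $\hat E_m$ for the average over $Y_1,\dots,Y_m$, and let
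\[
G_m=\Big\{\sup_{h\in\cH}|\hat E_mh-E_Ph|\le L/\sqrt m\Big\}.
\]
Hoeffding's inequality on $\cH_N$ and the Lipschitz bound give $\Pr(G_m^c)\le CN^de^{-L^2/8}$ for every $P\in\Pall$. This probability is negligible.

We say that $P$ \emph{matches} $\theta_0\in\Theta$ if $|E_Ph-E_{\theta_0}h|\le8\gamma$ for all $h\in\cH$. The first lemma shows that a mismatch can be exploited.

\begin{lem}\label{lem:tilt}
For $\theta\in\Theta$ and $h\in\cH$, let $g_{\theta,h}=\tilde p_\theta\,(1+\gamma(h-E_\theta h))$. Then $\int g_{\theta,h}\,d\mu\le1+2\zeta$. If $E_Ph-E_\theta h\ge6\gamma$, then $E_P\log(g_{\theta,h}/\tilde p_\theta)\ge2\gamma^2$.
\end{lem}

\begin{proof}
Put $x=\gamma(h-E_\theta h)$, so that $|x|\le2\gamma\le1/2$. The first claim follows from $\int p_\theta(1+x)\,d\mu=1$ and $\int(\tilde p_\theta-p_\theta)\,d\mu\le\zeta$. For the second, $\log(1+x)\ge x-x^2$ gives the lower bound $6\gamma^2-4\gamma^2$.
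\end{proof}

The second lemma shows that a matching source has a well-behaved best parameter.

\begin{lem}\label{lem:geom}
If $P$ matches $\theta_0\in\Theta$, there is $\theta_*\in\intr K$ with $|\theta_*-\theta_0|\le CL\gamma$ and
\[
E_P(f_\theta-f_{\theta_*})\le-c|\theta-\theta_*|^2\qquad\text{for all }\theta\in K.
\]
\end{lem}

\begin{proof}
Let $\Gamma(\theta)=E_P(f_\theta-f_{\theta_0})$ and $\Gamma_0(\theta)=-D(P_{\theta_0}\|P_\theta)$. Both vanish at $\theta_0$. By matching, and since truncation has a negligible effect under $P_{\theta_0}$, their first and second derivatives differ by at most $CL\gamma$ on $K$. Hence so do the functions.

The function $\Gamma_0$ and its derivatives are jointly continuous in $(\theta_0,\theta)$. Also $\nabla\Gamma_0(\theta_0)=0$ and $\nabla^2\Gamma_0(\theta_0)=-I(\theta_0)$. By (A2) and compactness, there are a radius and a constant $c_1>0$, independent of $\theta_0$, such that the closed ball $V$ of that radius about $\theta_0$ lies in $K$ and
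\[
\nabla^2\Gamma_0\preceq-2c_1\mathrm{Id}\ \text{ on }V,\qquad \Gamma_0\le-2c_1\ \text{ on }K\setminus\intr V.
\]
For large $N$, $\Gamma$ satisfies both bounds with $c_1$ in place of $2c_1$. Since $\Gamma(\theta_0)=0$, its maximizer $\theta_*$ over $K$ lies in $\intr V$. Strong concavity gives $|\theta_*-\theta_0|\le|\nabla\Gamma(\theta_0)|/c_1\le CL\gamma$, and also the quadratic bound on $V$. Outside $V$ we have $\Gamma-\Gamma(\theta_*)\le-c_1$, which suffices because $K$ is bounded.
\end{proof}

Fix an even integer $r\ge2/\eta$. A probability density $w$ on $K$ is a \emph{smooth prior} if $w=w_0\chi^r$, where $w_0\in C^\infty(U)$ is positive, $\chi\in C_c^\infty(\intr K)$, and $0\le\chi\le1$. Then $u=\sqrt w$ is smooth. Where $w>0$, define
\[
a_w=W+\frac{2\dv(I^{-1}\nabla u)}{u}.
\]
For a matching source, with $\theta_*$ as in Lemma~\ref{lem:geom}, put
\[
Z_m=\int_K\exp\Big(\sum_{j=1}^m(f_\theta-f_{\theta_*})(Y_j)\Big)w(\theta)\,d\theta,\qquad F_m=-E_P\log Z_m .
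\]
The same truncation level $L=N^\eta$ is used for $m=N-1$ and for $m=N$.

\begin{lem}\label{lem:exp}
Fix a smooth prior. The following hold uniformly over $\theta_0\in\Theta$ with $\chi(\theta_0)\ge1/L$ and over all $P$ that match $\theta_0$:
\begin{align}
F_N&=\frac d2\log\frac N{2\pi e}+\log\frac{\sqrt{\det I(\theta_0)}}{w(\theta_0)}+o(1),\label{eq:F}\\
F_N-F_{N-1}&=\frac d{2N}+\frac{a_w(\theta_0)+o(1)}{N^2},\label{eq:dF}\\
\log(Z_N/Z_{N-1})&\le CL^4/\sqrt N\quad\text{on }G_{N-1},\text{ for every value of }Y_N.\label{eq:ratio}
\end{align}
\end{lem}

\begin{proof}
Let $\sigma=m^{-1/2}$, $\theta=\theta_*+\sigma t$ and $\psi=\log w$. For $1\le|\alpha|\le6$, put
\[
e_\alpha=E_P\,\partial^\alpha f_{\theta_*},\qquad S_\alpha=\sigma\sum_{j=1}^m\big(\partial^\alpha f_{\theta_*}(Y_j)-e_\alpha\big).
\]
Let $S$ be the vector of the $S_\alpha$ with $|\alpha|=1$, and let $J=-E_P\nabla^2f_{\theta_*}$. Lemma~\ref{lem:geom} gives $e_\alpha=0$ for $|\alpha|=1$, and $J\succeq2c\,\mathrm{Id}$. We always have $|e_\alpha|\le L$, and on $G_m$ we have $|S_\alpha|\le L^2$.

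\emph{Step 1: expansion on $G_m$.} Integrate the centered gradient along the segment from $\theta_*$ to $\theta$, and use Lemma~\ref{lem:geom} for the mean. This gives
\[
\sum_{j=1}^m(f_\theta-f_{\theta_*})(Y_j)\le-c|t|^2+\sqrt d\,L^2|t|\qquad(\theta\in K).
\]
So the region $|t|>L^3$ contributes at most $e^{-cL^6/2}$ to $Z_m$.

On $|t|\le L^3$ we have $|\theta-\theta_0|=o(1/L)$. Hence $\chi\ge1/(2L)$ there, and $|\partial^\alpha\psi|\le CL^{|\alpha|}$ for $1\le|\alpha|\le5$. Taylor's theorem yields
\[
\sum_{j=1}^m(f_\theta-f_{\theta_*})(Y_j)+\psi(\theta)-\psi(\theta_*)
=S^\top t-\tfrac12t^\top Jt+\sum_{k=1}^4\sigma^kA_k(t)+O^*(\sigma^5),
\]
where
\[
A_k(t)=\sum_{|\alpha|=k+2}\frac{e_\alpha t^\alpha}{\alpha!}+\sum_{|\alpha|=k+1}\frac{S_\alpha t^\alpha}{\alpha!}+\sum_{|\alpha|=k}\frac{\partial^\alpha\psi(\theta_*)\,t^\alpha}{\alpha!}.
\]
Let $\langle\cdot\rangle$ denote expectation over $t\sim\mathcal N(J^{-1}S,J^{-1})$. This Gaussian has mean $O(L^2)$ and bounded covariance. The integral over $|t|>L^3$ of a polynomial of bounded degree with $O^*(1)$ coefficients is therefore negligible. On $|t|\le L^3$, expand $\exp(\sum_k\sigma^kA_k)$ through order $\sigma^4$, with error $O^*(\sigma^5)$. Integrating and expanding the logarithm, we obtain
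\begin{equation}\label{eq:logZ}
\log Z_m=\frac d2\log\frac{2\pi}m+\psi(\theta_*)-\frac12\log\det J+\frac12S^\top J^{-1}S+\sum_{k=1}^4\sigma^kT_k+O^*(\sigma^5).
\end{equation}
Here $T_k$ is the coefficient of $\sigma^k$ in the formal series $\log\langle\exp\sum_j\sigma^jA_j\rangle$. In particular,
\[
T_1=\langle A_1\rangle,\qquad T_2=\langle A_2\rangle+\tfrac12\big(\langle A_1^2\rangle-\langle A_1\rangle^2\big).
\]
The outer region has been absorbed into the error in \eqref{eq:logZ}. This is allowed because $w(\theta_*)\ge cL^{-r}$, so the inner region contributes at least $N^{-C}$.

The same two estimates show that the posterior mass of $|t|>L^3$ is at most $N^Ce^{-cL^6/2}$. The ratio $Z_N/Z_{N-1}$ is the posterior mean, for $m=N-1$, of $e^{(f_\theta-f_{\theta_*})(Y_N)}$. It is therefore at most $e^{CL^4\sigma}+e^{CL}N^Ce^{-cL^6/2}$, which proves \eqref{eq:ratio}.

\emph{Step 2: expectations.} Off $G_m$, both $\log Z_m$ and the explicit terms in \eqref{eq:logZ} are bounded in absolute value by $N^C$. So we may take expectations in \eqref{eq:logZ} over the whole sample space at a negligible cost.

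Each $T_k$ is a polynomial in the $S_\alpha$ whose coefficients are $O^*(1)$ and do not depend on $m$. Negating $t$ and all the $S_\alpha$ multiplies $A_k$ by $(-1)^k$. Hence every monomial of $T_k$ has degree congruent to $k$ modulo $2$. The moment-cumulant formula gives
\begin{equation}\label{eq:cum}
E_P[S_{\alpha_1}\cdots S_{\alpha_n}]=\sum_\Pi\sigma^{\,n-2|\Pi|}\prod_{b\in\Pi}\mathrm{cum}_P\big(\partial^{\alpha_s}f_{\theta_*}:s\in b\big),
\end{equation}
where $\Pi$ ranges over the partitions of $\{1,\dots,n\}$ with no singleton block. Thus $\sum_k\sigma^kE_PT_k$ is a polynomial in $\sigma^2$ of bounded degree with no constant term. Writing $\Sigma=\mathrm{Cov}_P(\nabla f_{\theta_*})$, we get
\begin{equation}\label{eq:Fm}
F_m=\frac d2\log\frac m{2\pi}-\psi(\theta_*)+\frac12\log\det J-\frac12\mathrm{tr}(J^{-1}\Sigma)-\frac{b_1}m-\frac{b_2}{m^2}+O^*(N^{-5/2}),
\end{equation}
where $b_1,b_2$ are $O^*(1)$ and do not depend on $m$. Subtracting,
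\begin{equation}\label{eq:diff}
F_N-F_{N-1}=\frac d{2N}+\frac{d/4+b_1}{N^2}+O^*(N^{-5/2}).
\end{equation}

\emph{Step 3: removing the source.} The number $b_1$ is the coefficient of $\sigma$ in $E_PT_1$ plus the constant term of $E_PT_2$. By \eqref{eq:cum}, the first involves only third cumulants. The second involves only covariances, and can be computed as if the $S_\alpha$ were jointly Gaussian. So $b_1$ is a fixed polynomial in $J^{-1}$, in $\nabla\psi(\theta_*)$ and $\nabla^2\psi(\theta_*)$, and in the $P$-expectations of products of at most three derivatives of $f_{\theta_*}$.

Now replace $(P,f,\theta_*)$ by $(P_{\theta_0},\ell,\theta_0)$. Each of these arguments is $O^*(1)$. Each changes by $O^*(\gamma)$, by matching, Lemma~\ref{lem:geom}, and the negligible effect of truncation under $P_{\theta_0}$. Hence $b_1$ changes by $O^*(\gamma)=o(1)$. In the same way, $J$ and $\Sigma$ equal $I(\theta_0)+o(1)$, and $\psi(\theta_*)=\psi(\theta_0)+o(1)$. Thus \eqref{eq:Fm} gives \eqref{eq:F}.

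\emph{Step 4: the coefficient.} After this replacement, take linear coordinates with $I(\theta_0)=\mathrm{Id}$. In index notation,
\[
A_1=\tfrac16\lambda_{ijk}t_it_jt_k+\tfrac12S_{ij}t_it_j+\psi_it_i,\qquad
ET_1=\sigma\big(\tfrac16\lambda_{ijk}\lambda_{i,j,k}+\tfrac12\lambda_{ij,i,j}\big).
\]
For $T_2$ we treat the $S_\alpha$ as Gaussian. Then $t$ is unconditionally $\mathcal N(0,2\,\mathrm{Id})$, and Wick's formula gives
\[
E\langle A_2\rangle=\tfrac12\lambda_{iijj}+\lambda_{ijj,i}+\psi_{ii}.
\]
The Hermite expansion gives $\langle A_1^2\rangle-\langle A_1\rangle^2=\sum_{k=1}^3|\langle\nabla^kA_1\rangle|^2/k!$. Here
\[
\langle\partial_iA_1\rangle=\tfrac12\lambda_{ijk}(S_jS_k+\delta_{jk})+S_{ij}S_j+\psi_i,\quad
\langle\partial_{ij}A_1\rangle=\lambda_{ijk}S_k+S_{ij},\quad
\partial_{ijk}A_1=\lambda_{ijk}.
\]
By Wick's formula again,
\begin{align*}
E|\langle\nabla A_1\rangle|^2&=(v_i+\psi_i)(v_i+\psi_i)+\tfrac12\lambda_{ijk}\lambda_{ijk}+2\lambda_{ijk}\lambda_{ij,k}+\lambda_{ij,k}\lambda_{ik,j}+\lambda_{ij,ij},\\
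E|\langle\nabla^2A_1\rangle|^2&=\lambda_{ijk}\lambda_{ijk}+2\lambda_{ijk}\lambda_{ij,k}+\lambda_{ij,ij}.
\end{align*}
Collecting terms and comparing with \eqref{eq:W}, we find
\[
d/4+b_1=W+\psi_{ii}+\tfrac12\psi_i\psi_i+v_i\psi_i+o(1).
\]
Differentiating $I_{ij}=-E_\theta\ell_{ij}$ shows that $\partial_j(I^{-1})_{ij}=v_i$ at $\theta_0$. Since $u=e^{\psi/2}$, the three terms containing $\psi$ sum to $2\dv(I^{-1}\nabla u)/u$. So \eqref{eq:diff} gives \eqref{eq:dF}.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $\Theta$ be regular. Uniformly over all $\Phi$ with $\Theta\subseteq\Phi\subseteq\Pall$,
\begin{equation}\label{eq:main}
R_N^*(\Theta,\Phi)=\frac d{2N}-\frac{\Lambda(\Theta)}{N^2}+o(N^{-2}).
\end{equation}
In particular, $0\le R_N^*(\Theta,\Pall)-C_{c,N}(\Theta)=o(N^{-2})$.
\end{thm}

\begin{proof}
The regret is monotone in $\Phi$. It suffices to prove the upper bound for $\Phi=\Pall$ and the lower bound for $\Phi=\Theta$.

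\emph{The learner.} Fix a smooth prior with $\chi=1$ on $\Theta$. Let $\hat\theta$ maximize $\sum_{j<N}f_\theta(Y_j)$ over $\Theta_N$. We say that the test \emph{rejects} if some $h\in\cH_N$ satisfies $\hat E_{N-1}h-E_{\hat\theta}h\ge7\gamma$. Ties in the choice of $\hat\theta$ and $h$ are broken by a fixed order. Define
\[
\tilde Q(y)=
\begin{cases}
g_{\hat\theta,h}(y)&\text{if the test rejects},\\[6pt]
\dfrac{\int\tilde p_\theta(y)\prod_{j<N}\tilde p_\theta(Y_j)\,w(\theta)\,d\theta}{\int\prod_{j<N}\tilde p_\theta(Y_j)\,w(\theta)\,d\theta}&\text{otherwise}.
\end{cases}
\]
The learner is $Q=\tilde Q/\int\tilde Q\,d\mu$. In both cases $\int\tilde Q\,d\mu\le1+2\zeta$.

\emph{Upper bound.} Fix $P\in\Pall$ and $\theta\in\Theta$, and put $\Delta=\int\log(\tilde p_\theta/\tilde Q)\,dP$. This is a function of the training sample with $|\Delta|\le CL$. Since $p_\theta\le\tilde p_\theta$,
\[
R_N(P,\theta,Q)\le E_P\Delta+2\zeta .
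\]
On $G_{N-1}$, the empirical and true means of $f_\vartheta-f_{\vartheta'}$ differ by at most $CL^2/\sqrt N$ for all $\vartheta,\vartheta'\in K$. Comparing $\hat\theta$ with the net point nearest to $\theta$ gives $\int(f_\theta-f_{\hat\theta})\,dP\le CL^2/\sqrt N=o(\gamma^2)$. Two facts follow on $G_{N-1}$.
\begin{itemize}
\item[(i)] If the test rejects, then $E_Ph-E_{\hat\theta}h\ge6\gamma$, and Lemma~\ref{lem:tilt} gives $\Delta\le-\gamma^2$.
\item[(ii)] If it does not reject, then $P$ matches $\hat\theta$. Indeed, $\cH_N$ is closed under negation, and the sampling and net errors are $o(\gamma)$.
\end{itemize}

If $P$ matches no point of $\Theta$, then by (ii) the test rejects throughout $G_{N-1}$. By (i), the regret is negative for large $N$.

Otherwise, fix a point $\theta_0$ that $P$ matches, and let $\Delta_0=E_P[\log(Z_{N-1}/Z_N)\mid Y^{N-1}]$. Then $|\Delta_0|\le CL$ and $E_P\Delta_0=F_N-F_{N-1}$. We claim that $\Delta\le\Delta_0$ on $G_{N-1}$. If the test does not reject, then $\Delta=\Delta_0+E_P(f_\theta-f_{\theta_*})\le\Delta_0$ by Lemma~\ref{lem:geom}. If it rejects, then (i) and \eqref{eq:ratio} give $\Delta\le-\gamma^2\le-CL^4/\sqrt N\le\Delta_0$. So $E_P\Delta$ exceeds $F_N-F_{N-1}$ by at most a negligible amount, and \eqref{eq:dF} yields
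\begin{equation}\label{eq:upper}
R_N^*(\Theta,\Pall)\le\frac d{2N}+\frac{\max_\Theta a_w+o(1)}{N^2}.
\end{equation}

It remains to choose $w$. For small $\delta>0$, the open $\delta$-neighborhood $\Omega_\delta$ of $\Theta$ is connected and has closure in $\intr K$. Let $\Lambda_\delta\le\Lambda(\Theta)$ be the minimum of $\cE$ over functions in $H_0^1(\Omega_\delta)$ of unit $L^2$ norm. The minimum is attained by an eigenfunction $u_\delta$ that is positive and smooth in $\Omega_\delta$ \cite[Theorem 8.38 and Corollary 8.11]{GT}. Choose a smooth prior with $\chi=1$ and $w\propto u_\delta^2$ on a neighborhood of $\Theta$. The eigenvalue equation says that $a_w=-\Lambda_\delta$ on $\Theta$.

We check that $\Lambda_\delta\uparrow\Lambda(\Theta)$ as $\delta\downarrow0$. Extended by zero, the functions $u_\delta$ are bounded in $H^1(\mathbb R^d)$ and supported in $K$. Along a subsequence they converge, weakly in $H^1$ and strongly in $L^2$, to a function $u$ of unit norm supported in $\Theta$. For a Lipschitz domain, $C_c^\infty(\Omega)$ is dense among the $H^1(\mathbb R^d)$ functions supported in $\overline\Omega$ \cite[Theorem 3.29]{McL}. Weak lower semicontinuity now gives $\Lambda(\Theta)\le\cE(u)\le\lim\Lambda_\delta$. Letting $N\to\infty$ and then $\delta\to0$ in \eqref{eq:upper} proves the upper bound.

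\emph{Lower bound.} Take a smooth prior with $\chi\in C_c^\infty(\Omega)$, and put
\[
F_m^0(\theta)=D\Big(P_\theta^{\otimes m}\,\Big\|\int P_\vartheta^{\otimes m}w(\vartheta)\,d\vartheta\Big).
\]
The Bayes predictor has regret $F_N^0(\theta)-F_{N-1}^0(\theta)\ge0$ under $P_\theta$, and it minimizes the $w$-average of the regret. Therefore
\begin{equation}\label{eq:bayes}
C_{c,N}(\Theta)\ge\int_{\{\chi\ge1/L\}}\big(F_N^0-F_{N-1}^0\big)\,w\,d\theta .
\end{equation}
The source $P=P_\theta$ matches $\theta$. For this source $F_m^0(\theta)-F_m$ is negligible, as we now verify. For all $\vartheta\in K$,
\[
|(f_\vartheta-f_\theta)-(\ell_\vartheta-\ell_\theta)|\le CM\mathbf 1_{B^c}.
\]
So truncation changes $F_m^0(\theta)$ by at most $CN\,E_\theta[M\mathbf 1_{B^c}]$. The same inequality gives
\[
0\le E_\theta(f_{\theta_*}-f_\theta)\le-D(P_\theta\|P_{\theta_*})+C\,E_\theta[M\mathbf 1_{B^c}],
\]
so moving the reference point from $\theta$ to $\theta_*$ is also negligible.

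We may thus apply \eqref{eq:dF} inside \eqref{eq:bayes}. The set $\{\chi<1/L\}$ has prior mass at most $CL^{-r}\le CN^{-2}$. With $u=\sqrt w$, the function $wa_w=Wu^2+2u\dv(I^{-1}\nabla u)$ is bounded, and its integral is $-\cE(u)$. Dominated convergence gives
\[
C_{c,N}(\Theta)\ge\frac d{2N}-\frac{\cE(u)+o(1)}{N^2}.
\]
Finally, let $\varphi\in C_c^\infty(\Omega)$ have unit norm. Choose $\chi\in C_c^\infty(\Omega)$ equal to $1$ near the support of $\varphi$, and take $w\propto(\varphi^2+\delta^2)\chi^r$. The gradient of $\sqrt{\varphi^2+\delta^2}$ is $\nabla\varphi$ times a scalar of modulus at most $1$. Hence $\limsup_{\delta\to0}\cE(\sqrt w)\le\cE(\varphi)$. Taking the infimum over $\varphi$ completes the proof.
\end{proof}

The test and the prediction use the same sample. This matters at second order, since by \eqref{eq:main} discarding even one sample costs about $d/(2N^2)$. Note also that every compact subset of $U$ lies in a convex body inside $U$. Hence $R_N^*(\Theta,\Pall)\le d/(2N)+O(N^{-2})$ for every compact $\Theta\subset U$, with equality whenever $\Theta$ contains a ball.

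\subsection{Bounding the Min-Max Regret for General Classes}

Without smoothness, the sources can still be restricted to $\Theta_\epsilon$ at a very small cost. Part (a) below uses the progressive mixture rule \cite{Yang00} with unequal weights, in the spirit of \cite{EKMW08}.

\begin{thm}\label{thm:general}
Let $\Theta\subseteq\Phi$ be arbitrary classes of densities.
\begin{itemize}
\item[(a)] Let $1\le m\le N$, $k=N-m+1$ and $\epsilon>C_{c,k}(\Phi)$. Then
\[
C_{c,N}(\Theta)\le R_N^*(\Theta,\Phi)\le C_{c,k}(\Theta_\epsilon)+\frac1m\,e^{-m(\epsilon-C_{c,k}(\Phi))}.
\]
\item[(b)] Let the alphabet have finite size $q$, and let $\beta>0$. There is $C=C(q,\beta)$ such that, for $N\ge C$ and $\epsilon\ge C(\log N)^2/N$,
\[
C_{c,N}(\Theta)\le R_N^*(\Theta,\Phi)\le C_{c,N}(\Theta_\epsilon)+N^{-\beta}.
\]
\end{itemize}
\end{thm}

\begin{proof}
The lower bounds follow from $\Theta\subseteq\Phi$. Write $\mathcal R(P,Q)=E_PD(P\|Q)$, where the expectation is over the training sample. When this is finite, the regret of $Q$ under $P$ is $\mathcal R(P,Q)-D(P\|\Theta)$.

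(a) Put $\tau=C_{c,k}(\Phi)$ and $s=\epsilon-\tau$, and fix $\delta>0$. Let $Q_0$ and $Q_1$ use the first $k-1$ samples and be within $\delta$ of optimal for $\Theta_\epsilon$ and $\Phi$, respectively. Give them the weights $\pi_0=1/(1+e^{-ms})$ and $\pi_1=e^{-ms}\pi_0$. For $k\le j\le N$, define
\[
Q^{(j)}(y)=\frac{\sum_{i=0}^1\pi_i\,Q_i(y)\prod_{l=k}^{j-1}Q_i(Y_l)}{\sum_{i=0}^1\pi_i\prod_{l=k}^{j-1}Q_i(Y_l)},\qquad Q=\frac1m\sum_{j=k}^NQ^{(j)}.
\]
The product $\prod_jQ^{(j)}(Y_j)$ telescopes and is at least $\pi_i\prod_jQ_i(Y_j)$. Independence and convexity of the divergence then give
\[
\mathcal R(P,Q)\le\mathcal R(P,Q_i)+\frac1m\log\frac1{\pi_i},\qquad i=0,1.
\]
For $P\in\Theta_\epsilon$, take $i=0$. The regret is at most $C_{c,k}(\Theta_\epsilon)+\delta+e^{-ms}/m$. For $P\notin\Theta_\epsilon$, take $i=1$. The regret is at most $\tau+\delta+s+e^{-ms}/m-\epsilon=\delta+e^{-ms}/m$. Now let $\delta\to0$.

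(b) Put $\delta=N^{-\beta-1}$ and $s=(q+\beta+1)\log N/(N-1)$. Let $\hat P$ be the empirical distribution of the training sample, and let $\mathcal S=\{P':D(\hat P\|P')\le s\}$. This set is closed and convex. The method of types gives $\Pr(P\notin\mathcal S)\le N^qe^{-(N-1)s}=\delta$ \cite[Theorem 11.2.1]{CT}.

Let $Q_0$ be within $\delta$ of optimal for $\Theta_\epsilon$, now using all $N-1$ samples. Let $Q'$ minimize $D(\cdot\|Q_0)$ over $\mathcal S$, and put $Q=(1-\delta)Q'+\delta/q$. If $P\in\mathcal S$, the Pythagorean inequality gives $D(P\|Q')\le D(P\|Q_0)$ \cite[Theorem 11.6.1]{CT}. We always have $D(P\|Q)\le D(P\|Q')+2\delta$ and $D(P\|Q)\le\log(q/\delta)$. So for $P\in\Theta_\epsilon$ and large $N$,
\[
\mathcal R(P,Q)\le C_{c,N}(\Theta_\epsilon)+3\delta+\delta\log(q/\delta)\le C_{c,N}(\Theta_\epsilon)+N^{-\beta}.
\]
For the other sources we use $H^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$, which satisfies
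\[
H^2(P,Q)\le D(P\|Q)\le\big(2+\log\|P/Q\|_\infty\big)H^2(P,Q);
\]
see \cite{YB98} for the second inequality. If $P\in\mathcal S$, the triangle inequality through $\hat P$ and $Q'$ gives $H(P,Q)\le2\sqrt s+\sqrt{2\delta}$. Thus $\mathcal R(P,Q)\le C(\log N)^2/N\le\epsilon$ for every $P$, and the regret is nonpositive outside $\Theta_\epsilon$.
\end{proof}

Suppose that $\epsilon_N\ge2C_{c,\lceil N/2\rceil}(\Phi)$ and $x_N=N\epsilon_N\to\infty$. In (a), the choice $m=\lceil N/\sqrt{x_N}\rceil$ gives $k=N-o(N)$ and a remainder of at most $\sqrt{x_N}\,e^{-\sqrt{x_N}/2}/N=o(1/N)$. In the multinomial example of \cite{VF24}, where $\epsilon_N=N^{\alpha-1}$ with $0<\alpha<1$, the proof of \eqref{eq:VF} gives a remainder of order $N^{-\alpha}\log N$. Part (b) gives the same inequality with a remainder smaller than every power of $1/N$.

\section{Examples}\label{sec:examples}

\subsection{Gaussian and Bernoulli Classes}

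For the Gaussian location family $\mathcal N(\theta,\mathrm{Id})$, all the cumulants in \eqref{eq:W} vanish, so $W=d/4$. Let $\nu_1(\Omega)$ be the lowest Dirichlet eigenvalue of the negative Laplacian on $\Omega$. Then
\[
R_N^*(\Theta,\Pall)=\frac d{2N}-\frac{2\nu_1(\Omega)-d/4}{N^2}+o(N^{-2}).
\]

The running example of \cite{VF24} is the Bernoulli class with $\theta\in[a,b]$. It is regular when $0<a<b<1$. Let $m_3$ and $m_4$ be the third and fourth moments of the standardized score. Since $\ell''=-(\ell')^2$, $\ell'''=2(\ell')^3$ and $\ell''''=-6(\ell')^4$, formula \eqref{eq:W} gives
\[
W=\tfrac23m_3^2-\tfrac34m_4=-\frac1{12\,\theta(1-\theta)}-\frac5{12}.
\]
Substitute $\theta=\sin^2(s/2)$ and $u=(\theta(1-\theta))^{-1/4}\varphi(s)$. Then $\Lambda$ is the lowest Dirichlet eigenvalue of
\[
-2\frac{d^2}{ds^2}-\frac1{6\sin^2s}-\frac1{12}\qquad\text{on }\big[\,2\arcsin\sqrt a,\ 2\arcsin\sqrt b\,\big].
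\]
For $[a,b]=[1/4,3/4]$ the interval is $[\pi/3,2\pi/3]$. Bounding the potential by its extreme values gives $18-11/36\le\Lambda\le18-1/4$. The result is asymptotic. At $N=10^3$ its two terms give about $0.965/(2N)$, while \cite{VF24} reports the numerical values $0.9798/(2N)$ and $0.9816/(2N)$ for the well-specified and misspecified regrets.

\subsection{A Class for Which Misspecification Is Costly}

Some condition on the shape of $\Theta$ is needed even at first order. The class below satisfies the hypotheses of \eqref{eq:VF} with $\epsilon_N\to0$.

\begin{prop}
Let $\Phi$ be the class of all Bernoulli distributions. For every $A>0$ there is a compact class $\Theta\subset\Phi$, not depending on $N$, and a constant $c>0$ such that, for infinitely many $N$,
\[
R_N^*(\Theta,\Phi)\ge c/N\ge A\,C_{c,N}(\Theta).
\]
\end{prop}

\begin{proof}
Write $P_x(\pm1)=(1\pm x)/2$. Then $D(P_x\|P_{x'})=(1+o(1))(x-x')^2/2$ as $x,x'\to0$. Fix $0<\rho<1/2$, and put $N_k=2^{2^k}$, $x_k=\rho^3/\sqrt{N_k}$ and $\Theta=\{0,\pm x_1,\pm x_2,\dots\}$. Let $N=N_k$.

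For the well-specified problem, round the sample mean to the nearest point of the finite set $\{0,\pm x_1,\dots,\pm x_{k-1}\}$. Its gaps are at least $\rho^3N^{-1/4}$. By Hoeffding's inequality, except with probability $2e^{-c'\sqrt N}$, the result is the true $x$ if $|x|\ge x_{k-1}$, and is $0$ if $|x|\le x_k$. All divergences within $\Theta$ are bounded, so $2N\,C_{c,N}(\Theta)\le\rho^6+o(1)$.

For the misspecified problem, put equal prior mass on $P_x$ and $P_{-x}$, where $x=\rho/\sqrt N$. With $T=\sum_{j<N}Y_j$, the Bayes predictor is $P_{\hat x}$, where $\hat x=x\tanh(T\operatorname{artanh}x)$. Its average divergence from the source is $D(P_x\|P_0)-E\,D(P_{\hat x}\|P_0)$. Since $ET^2\le N(1+\rho^2)$, we have $N\,E\hat x^2\le\rho^4(1+\rho^2)+o(1)$. Subtracting $D(P_x\|P_{x_k})$, which bounds $D(P_{\pm x}\|\Theta)$, gives
\[
2N\,R_N^*(\Theta,\Phi)\ge\rho^2-\rho^4(1+\rho^2)-(\rho-\rho^3)^2-o(1)=\rho^4-2\rho^6-o(1).
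\]
It remains to choose $\rho$ with $\rho^{-2}-2>A$.
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Online Learning}

Define the cumulative regret by
\[
R_N^{\mathrm{on}}(\Theta,\Phi)=\inf_Q\sup_{P\in\Phi}\sup_{\theta\in\Theta}E_P\log\frac{\prod_{j=1}^Np_\theta(Y_j)}{Q(Y^N)},
\]
where $Q$ ranges over densities on $\mathcal Y^N$. The following formula is due to Clarke and Barron \cite{CB94} for $\Phi=\Theta$, and to Feder and Polyanskiy \cite{FP21} for the Gaussian location model with $\Phi=\Pall$.

\begin{thm}\label{thm:online}
Let $\Theta$ be regular. Uniformly over $\Theta\subseteq\Phi\subseteq\Pall$,
\[
R_N^{\mathrm{on}}(\Theta,\Phi)=\frac d2\log\frac N{2\pi e}+\log\int_\Theta\sqrt{\det I(\theta)}\,d\theta+o(1).
\]
\end{thm}

\begin{proof}
We use the smooth priors $w=\chi^r\sqrt{\det I}/V_\chi$, where $V_\chi=\int\chi^r\sqrt{\det I}\,d\theta$. For the upper bound, let $\chi=1$ on $\Theta$ and normalize
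\[
\Big(1-\frac1N\Big)\int\prod_{j=1}^N\tilde p_\vartheta(y_j)\,w(\vartheta)\,d\vartheta+\frac1{N|\Theta_N||\cH_N|}\sum_{\theta'\in\Theta_N}\sum_{h\in\cH_N}\prod_{j=1}^Ng_{\theta',h}(y_j).
\]
Its total mass is at most $(1+2\zeta)^N=1+o(1)$. If $P$ matches a point of $\Theta$, keep only the first term. By Lemma~\ref{lem:geom} and \eqref{eq:F}, the regret is at most $\frac d2\log\frac N{2\pi e}+\log V_\chi+o(1)$.

Otherwise, let $\theta'\in\Theta_N$ be nearest to the competing hypothesis $\theta$. Since $P$ does not match $\theta'$, some $h\in\cH_N$ has $E_Ph-E_{\theta'}h\ge7\gamma$. Keep only the term $(\theta',h)$. Lemma~\ref{lem:tilt} bounds the regret by $CL+C\log N-2N\gamma^2<0$. Letting $\chi$ decrease to $\mathbf 1_\Theta$ proves the upper bound.

For the lower bound, let $\chi\in C_c^\infty(\Omega)$. The well-specified regret is at least $\int_{\{\chi\ge1/L\}}F_N^0\,w\,d\theta$. As in the proof of Theorem~\ref{thm:main}, $F_N^0-F_N$ is negligible and the omitted prior mass is $O(N^{-2})$. By \eqref{eq:F} and $\chi\le1$, the integral is at least $\frac d2\log\frac N{2\pi e}+\log V_\chi-o(1)$. Let $\chi$ increase to $\mathbf 1_\Omega$, and note that $\partial\Omega$ has measure zero.
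\end{proof}

\subsection{Supervised Batch Learning}

Now the samples are i.i.d.\ pairs $(X_j,Y_j)$, the hypotheses are conditional densities $p_\theta(y|x)$, and the learner sees $X_N$ before predicting $Y_N$. As in \cite{VF24}, suppose that the feature distribution $P_X$ is known.

\begin{cor}
Suppose that the functions $p_\theta(y|x)$, viewed as densities with respect to $P_X\otimes\mu$, form a regular class. Then the supervised min-max regret satisfies \eqref{eq:main} for every class $\Phi\supseteq\Theta$ of conditional distributions.
\end{cor}

\begin{proof}
Every conditional learner is also a density with respect to $P_X\otimes\mu$, with the same regret. This gives the lower bound. For the upper bound, let $Q(x,y)$ be the learner of Theorem~\ref{thm:main}. Put $Q(x)=\int Q(x,y)\,d\mu(y)$ and predict with $Q(x,y)/Q(x)$. Given the training sample, the regret changes by $\int\log Q(x)\,dP_X\le\log\int Q(x)\,dP_X=0$.
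\end{proof}

The upper bound of Theorem~\ref{thm:general}(a) carries over even when $P_X$ is unknown. Let $\Phi$ be a class of joint laws, and average every divergence over the feature distribution of the source. The proof is unchanged, with $Q_i(Y_l|X_l)$ in place of $Q_i(Y_l)$. This gives a quantitative form of the supervised bound conjectured in \cite{VF24}.

\section{Conclusions and Future Research Directions}\label{sec:concl}

For a regular class, the first two terms of the min-max batch regret depend only on the hypotheses, even when every i.i.d.\ source is allowed. A source that visibly departs from the model lets the learner beat all the hypotheses. Any other source has nearly the same moments as some hypothesis, and these moments determine the regret to second order.

Several questions remain. We have not found the exact order of $R_N^*(\Theta,\Pall)-C_{c,N}(\Theta)$. Theorem~\ref{thm:main} does not cover singular models, classes that touch the boundary of the simplex, or sources with memory. The sharp supervised constant for an unknown feature distribution is also left open.

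\begin{thebibliography}{99}

\bibitem{FF18} Y.~Fogel and M.~Feder, ``Universal batch learning with log-loss,'' \emph{IEEE International Symposium on Information Theory}, 2018.

\bibitem{VF24} S.~Vituri and M.~Feder, ``Universal batch learning under the misspecification setting,'' arXiv:2405.07252, 2024.

\bibitem{VF26} S.~Vituri and M.~Feder, ``Misspecified universal learning,'' arXiv:2605.10282, 2026.

\bibitem{BS04} D.~Braess and T.~Sauer, ``Bernstein polynomials and learning theory,'' \emph{J. Approx. Theory}, vol.~128, pp.~187--206, 2004.

\bibitem{MG22} J.~Mourtada and S.~Ga\"iffas, ``An improper estimator with optimal excess risk in misspecified density estimation and logistic regression,'' \emph{J. Mach. Learn. Res.}, vol.~23, 2022.

\bibitem{Shi00} H.~Shimodaira, ``Improving predictive inference under covariate shift by weighting the log-likelihood function,'' \emph{J. Statist. Plann. Inference}, vol.~90, 2000.

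\bibitem{Wat09} S.~Watanabe, ``Equations of states in statistical learning for a nonparametrizable and regular case,'' arXiv:0906.0211, 2009.

\bibitem{Har98} J.~A.~Hartigan, ``The maximum likelihood prior,'' \emph{Ann. Statist.}, vol.~26, 1998.

\bibitem{Asl06} M.~Aslan, ``Asymptotically minimax Bayes predictive densities,'' \emph{Ann. Statist.}, vol.~34, pp.~2921--2938, 2006.

\bibitem{Kom12} F.~Komaki, ``Asymptotically minimax Bayesian predictive densities for multinomial models,'' \emph{Electron. J. Stat.}, vol.~6, 2012.

\bibitem{FP21} M.~Feder and Y.~Polyanskiy, ``Sequential prediction under log-loss and misspecification,'' \emph{Conference on Learning Theory}, PMLR 134, pp.~1937--1964, 2021.

\bibitem{GK11} P.~D.~Gr\"unwald and W.~Kot{\l}owski, ``Bounds on individual risk for log-loss predictors,'' \emph{Conference on Learning Theory}, PMLR 19, pp.~813--816, 2011.

\bibitem{TB24} J.~Takeuchi and A.~R.~Barron, ``Asymptotically minimax regret by Bayes mixtures,'' arXiv:2406.17929, 2024.

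\bibitem{Lev80} B.~Ya.~Levit, ``On asymptotic minimax estimates of the second order,'' \emph{Theory Probab. Appl.}, vol.~25, 1980.

\bibitem{Bic81} P.~J.~Bickel, ``Minimax estimation of the mean of a normal distribution when the parameter space is restricted,'' \emph{Ann. Statist.}, vol.~9, 1981.

\bibitem{GT} D.~Gilbarg and N.~S.~Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.

\bibitem{McL} W.~McLean, \emph{Strongly Elliptic Systems and Boundary Integral Equations}, Cambridge University Press, 2000.

\bibitem{Yang00} Y.~Yang, ``Mixing strategies for density estimation,'' \emph{Ann. Statist.}, vol.~28, 2000.

\bibitem{EKMW08} E.~Even-Dar, M.~Kearns, Y.~Mansour and J.~Wortman, ``Regret to the best vs.\ regret to the average,'' \emph{Machine Learning}, vol.~72, 2008.

\bibitem{CT} T.~M.~Cover and J.~A.~Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.

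\bibitem{YB98} Y.~Yang and A.~R.~Barron, ``An asymptotic property of model selection criteria,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.

\bibitem{CB94} B.~S.~Clarke and A.~R.~Barron, ``Jeffreys' prior is asymptotically least favorable under entropy risk,'' \emph{J. Statist. Plann. Inference}, vol.~41, 1994.

\end{thebibliography}
\end{document}
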